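# From empirical to principal strata: the identified set when baseline covariates are recorded at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical stratification compares treatment effects across baseline predictions of a post-treatment variable (PV). Principal stratification compares them across the latent potential values of the PV. We determine how much the first reveals about the second when the PV and outcome take finitely many values, and each covariate in a pool is recorded independently with known probability $\rho$. The law of the covariates and their relation to the responses are unrestricted.

From the observed law of one study, we construct a confidence region for the joint law of all potential values that is valid for every population. Up to any prescribed tolerance and the loss of boundedly many covariates, it is as informative as *all* the studies that could have been run at any given smaller recording probability. For growing pools in which no bounded set of covariates is indispensable, this gives the exact identified set at all but countably many $\rho$. Identification here refers to procedures that tolerate a small error in the observed law.

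Principal effects are point identified when the potential PVs are functions of the pool that admit bounded, nearly unbiased estimates from shorter random covariate lists. Monotonicity, exclusion restrictions and principal ignorability are not needed. The results concern identification, and their constants are too large for direct practical use.

## 1 Introduction

### 1.1 Motivation and research questions

Principal causal effects describe how a treatment acts on people who would, or would not, experience an event such as noncompliance or disease (Frangakis and Rubin, 2002). Their identification usually rests on restrictions that link the two treatment conditions (Angrist, Imbens and Rubin, 1996; Ding and Lu, 2017; Koch and Imai, 2026). Otherwise one reports bounds, which baseline covariates can narrow (Zhang and Rubin, 2003; Lee, 2009; Ji, Lei and Spector, 2023; Chen, Harhay and Li, 2026).

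Cheng, Wang and Zhang (2026), henceforth CWZ, stratify instead on a baseline prediction of the PV. Their empirical-stratum treatment effects (ETEs) need only ignorability and positivity. Their Theorem 3 shows that an average of ETEs equals the principal effect if the covariates determine the principal stratum. Real covariate lists fall well short of this, and different lists give different ETEs.

Suppose the recorded list is a random sample from a larger pool. Can one study tell us what other lists would have shown? How much does it then reveal about principal effects?

Random sampling of covariates was proposed by Altonji, Elder and Taber (2005), and it motivates a widely used sensitivity analysis (Oster, 2019). The formal results of Altonji et al. (2019) and Diegert, Masten and Poirier (2026) use linear indices and restrict the dependence among covariates. Loh and Vansteelandt (2021) extrapolate effect estimates in the number of covariates, by a procedure they describe as heuristic. No such extrapolation can be right for every population, because the information in a list can jump as its length increases (Section 2.1).

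### 1.2 Contributions

Throughout, the responses take finitely many values and the recording probability $\rho$ is known.

First, Theorem 1 shows that one study can match an analyst who sees every study at a recording probability $r<\rho$. The comparison allows an arbitrarily small tolerance and the removal of boundedly many covariates. It assumes no independence, smoothness or index structure. With a converse, it gives inner and outer bounds on the identified set for every sequence of populations. These agree at all but countably many $\rho$ when no bounded set of covariates is indispensable (Theorem 2).

Second, we give a method for computing, from one list, quantities that average over all lists (Theorem 3). The main idea is to hold the lengths of two sublists fixed and extrapolate in their *overlap*. Dependence on the overlap is always described by a bounded analytic function on the unit disk.

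Third, under an estimability condition that allows arbitrarily dependent covariates, we identify principal effects (Theorem 4). Under the same kind of condition, we recover the projected ETE curve of the entire pool, even if treatment is ignorable only given that pool (Theorem 5).

Several tools are borrowed. Averaging predictions over covariate subsets is the random subspace method (Ho, 1998). Correlated subsets come from the theory of noise sensitivity (Benjamini, Kalai and Schramm, 1999). We also use Friedgut's (1998) junta argument and the pigeonhole step of strong regularity lemmas. Moitra and Saks (2013) use complex analysis to undo erasures that differ across individuals, whereas here the same covariates are missing for everyone. Proofs are in the Appendix.

## 2 The random recording framework

### 2.1 Preliminaries and a motivating example

A *population* $P$ is a law of $(W,R)$. The covariates $W=(W_0,W_1,\dots,W_N)$ take values in arbitrary measurable spaces. The block $W_0$ is recorded by design and may be empty. The response type
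$$R=\{M(1),Y(1),M(0),Y(0)\}$$
collects the potential values of the PV and outcome, and lies in a known finite set $\mathcal R$. Monotonicity or an exclusion restriction can be imposed by removing types from $\mathcal R$, but neither is required.

Our target is the probability vector $\theta(P)$ of $R$. With $G=[M(1),M(0)]$, it determines every principal causal effect
$$\mathrm{PCE}_g=\mathbb E\{Y(1)-Y(0)\mid G=g\}.$$

For $T\subset[N]=\{1,\dots,N\}$, write $X_T=(W_0,(W_j)_{j\in T})$. An *$r$-list* is a random subset of $[N]$ containing each index independently with probability $r$.

**Assumption 1 (Random recording).** The study records $X_S$, where $S$ is a $\rho$-list drawn once, independently of the individuals. The probability $\rho\in(0,1)$ is known.

Let $O=(Z,M,Y)\in\mathcal O$, and let $P_T$ be the law of $(X_T,O)$ when treatment $Z$ is assigned by a fair coin. This law contains every empirical score and ETE curve based on the list $T$. In an observational study, $P_S$ is identified by reweighting under the assumptions of CWZ, namely ignorability and positivity given $X_S$.

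We write $\mathbb E$ for averages over individuals and $\mathbb E_T,\mathbb E_S$ for averages over lists. The norm $\|\cdot\|$ is that of $L^2(P)$, summed over coordinates for vectors. TV denotes total variation, and dist denotes $\ell^1$ distance.

As an example, let $B$ be a fair bit determined by $W$, and set
$$M(1)=B,\qquad M(0)=0,\qquad Y(1)=1,\qquad Y(0)=1-B.$$
The principal effect in the stratum $g=[1,0]$ is $1$. Consider three pools.

*Pool 1.* The $W_j$ are independent standard normals and $B=1\{\sum_jW_j>0\}$. As $N\to\infty$, the average ETE of CWZ tends to $1/2+\pi^{-1}\arcsin\rho$. The usual sharp bounds given $X_S$ tend to $[2\pi^{-1}\arcsin\sqrt\rho,\,1]$. At $\rho=0.1$ these are $0.53$ and $[0.20,1]$. Under Assumption 1, our results identify the value $1$.

*Pool 2.* The $W_j$ are independent fair bits and $B$ is their parity. No incomplete list carries information about $B$, and every effect in $[0,1]$ is compatible with the data.

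*Pool 3.* The $W_j$ are Shamir (1979) shares of $B$. Any $\lceil\rho_*N\rceil$ shares determine $B$, while fewer reveal nothing. The effect is identified if $\rho>\rho_*$, and can be anything in $[0,1]$ if $\rho<\rho_*$.

We seek one procedure that adapts to all such cases.

### 2.2 Honest regions and the all-studies benchmark

A *rule* takes the list $S$ and a law $Q$ of $(X_S,O)$ as input. A set-valued rule $\mathcal C$ is *$(\alpha,\gamma)$-honest* if, for every $N$ and $P$,
$$
\Pr\nolimits_S\bigl\{\theta(P)\in\mathcal C(Q)\text{ for all }Q\text{ with }\mathrm{TV}(Q,P_S)\le\gamma\bigr\}\ge1-\alpha .
$$
The tolerance $\gamma$ allows $P_S$ to be estimated. It does not shrink with $N$.

Our benchmark is an analyst who sees the studies for all $r$-lists, to average accuracy $\delta$, after at most $m$ covariates have been removed. Let $\Theta_r(\delta,m;P)$ be the set of values $\theta(P')$ such that $P'$ has the same covariate law as $P$ and
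$$
\mathbb E_T\,\mathrm{TV}(P_{T\setminus J},P'_{T\setminus J})\le\delta
\quad\text{for some }J\subset[N],\ |J|\le m, \tag{1}
$$
where $T$ is an $r$-list. This analyst knows the entire covariate law and can compare scores across exponentially many lists. The actual study never sees $W_j$ for $j\notin S$.

**Theorem 1 (One study attains the benchmark).** *Suppose Assumption 1 holds. Fix $0<r<\rho$ and $\alpha,\delta\in(0,1)$. There are an integer $m$, a number $\gamma>0$ and a rule $\mathcal C$, depending only on $(\mathcal R,r,\rho,\alpha,\delta)$, with the following property. For every $N$ and every population $P$, with probability at least $1-\alpha$ over $S$,*
$$
\theta(P)\in\mathcal C(Q)\subset\bigl\{\vartheta:\operatorname{dist}\bigl(\vartheta,\Theta_r(\delta,m;P)\bigr)\le\delta\bigr\}
$$
*for all $Q$ with $\mathrm{TV}(Q,P_S)\le\gamma$.*

The same family of sets limits every honest rule.

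**Proposition 1 (Converse).** *Under Assumption 1, if $\mathcal C$ is $(\alpha,\gamma)$-honest and $\vartheta\in\Theta_\rho(\delta,m;P)$, then*
$$\Pr\nolimits_S\{\vartheta\in\mathcal C(P_S)\}\ge(1-\rho)^m(1-\delta/\gamma)-\alpha .$$

**Remark 1 (Finite samples).** Consider a trial with $n$ individuals and fair assignment, and suppose $X_S$ takes at most $d$ values. The empirical law has expected TV error at most $\frac12\sqrt{d|\mathcal O|/n}$. Using it as $Q$ therefore adds at most $\sqrt{d|\mathcal O|/n}/(2\gamma)$ to the failure probability in Theorem 1.

**Remark 2 (An upper bound on $\rho$ suffices for coverage).** If the true recording probability is $\rho_0<\rho$, then $S$ is a $\rho$-list from a random subpool of density $\rho_0/\rho$. The rule does not use $N$. Conditioning on the subpool shows that it remains honest.

### 2.3 The identified set

Consider a sequence of populations $P_N$ with a common $\mathcal R$. Call $\vartheta$ *refutable* if, for every $\alpha>0$, there are $\gamma>0$ and an $(\alpha,\gamma)$-honest rule such that
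$$\limsup_N\Pr\nolimits_S\{\operatorname{dist}(\vartheta,\mathcal C(P_{N,S}))\le\gamma\}\le\alpha .$$
The *identified set* $\mathcal I_\rho$ consists of the probability vectors that are not refutable.

Let $\Theta_r^*$ be the set of $\vartheta$ such that, for every $\delta>0$, there is an $m$ with
$$\operatorname{dist}\{\vartheta,\Theta_r(\delta,m;P_N)\}\le\delta\quad\text{for infinitely many }N.$$
Define $\Theta_r^0$ in the same way with $m=0$. Thus $\Theta_r^0$ collects the limits of $\theta(P_N')$ over populations that asymptotically reproduce the predictions of almost all $r$-lists.

The sequence is *diffuse* if $\Theta_r^*\subset\Theta_{r'}^0$ whenever $0<r'<r<1$. This is our precise meaning of "no bounded set of covariates is indispensable": losing such a set costs no more than slightly shortening the lists.

**Theorem 2 (The identified set).** *Under Assumption 1, every sequence of populations satisfies*
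$$\Theta_\rho^0\subset\mathcal I_\rho\subset\bigcap_{r<\rho}\Theta_r^* .$$
*If the sequence is diffuse, then $\mathcal I_\rho=\Theta_\rho^0$ for all but countably many $\rho\in(0,1)$.*

The next result gives primitive conditions for diffuseness. Write $\Pi_T=\mathbb E(\,\cdot\mid X_T)$, and let $F$ be the vector of indicators $F_o=1\{O=o\}$.

**Proposition 2.** *Each of the following conditions implies that the sequence is diffuse.*

*(a) The covariates $W_1,\dots,W_N$ are independent given $W_0$, and $\max_j\mathbb E_T\|\Pi_TF-\Pi_{T\setminus j}F\|\to0$ for $r$-lists at every $r\in(0,1)$. In this case $\mathcal I_\rho=\Theta^0_\rho$ for every $\rho\in(0,1)$, and this set does not depend on $\rho$.*

*(b) The law $P_N$ is invariant under a group of permutations of $W_1,\dots,W_N$ whose smallest orbit has size tending to infinity.*

## 3 Ensemble scores and their estimation from one study

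In this section $P$ is any law of $(W,O)$ with $\mathcal O$ finite, and $P_T$ is its marginal on $(X_T,O)$.

### 3.1 Ensemble programs

Fix $r<r_1<\rho$. Let $T\circ v$ keep each element of $T$ independently with probability $v$. Define $\bar\Pi_T$ as the average of $\Pi_{T\circ v}$ over this thinning and over $v$ uniform on $[r/r_1,1]$. The *ensemble operator* is
$$K_J=\mathbb E_T\,\bar\Pi_{T\setminus J},\qquad T\text{ an }r_1\text{-list}.$$
It averages regressions over all lists that avoid $J$. Projections increase with the list, so in the operator order
$$\mathbb E_{T}\,\Pi_{T\setminus J}\preceq K_J\preceq I\qquad\text{for an }r\text{-list }T. \tag{2}$$

A *program* $u$ is a finite expression built from the $F_o$ by two operations. One applies a continuous function to earlier expressions. The other applies the ensemble operator. Write $u_J$ for the random variable obtained with $K_J$. It is bounded by a constant depending only on the program.

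**Theorem 3 (Ensemble programs can be evaluated from one study).** *Suppose Assumption 1 holds. For every program $u$ and $\varepsilon>0$, there are constants $m,L,C$ and a real-valued rule $\widehat\Gamma$, none depending on $N$ or $P$, with the following property. For every $N$ and $P$, there are nonrandom sets $J_1,\dots,J_L$ of size at most $m$ such that*
$$\mathbb E_S\Bigl|\widehat\Gamma(P_S)-\frac1L\sum_{s=1}^L\mathbb E\,u_{J_s}\Bigr|\le\varepsilon .$$
*Moreover, $|\widehat\Gamma(Q)-\widehat\Gamma(P_S)|\le C\,\mathrm{TV}(Q,P_S)$ for all $S$ and $Q$.*

Theorem 1 follows by choosing a program that runs projected gradient descent on a penalized form of (1). The proof of Theorem 3 has two parts. We first obtain a statistic with the right expectation over lists, and then make it concentrate.

### 3.2 Extrapolation in the overlap

A program may use many independent lists. Their union is then much longer than $S$, so they cannot be drawn from the recorded covariates. Nearly identical lists can be, and the next lemma shows that they suffice.

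A *split* of $T$ is a random pair $(T_1,T_2)$ of subsets of $T$. Each element is independently placed in both, the first only, the second only, or neither, with fixed probabilities.

**Lemma 1.** *Let $0<p<p'<1$ and $\varepsilon>0$. There are real weights $\lambda_1,\dots,\lambda_k$ and splits $(T_1^i,T_2^i)$ of a $p'$-list, depending only on $(p,p',\varepsilon)$, with the following property. For any operators $\Lambda(T)$ and vectors $y(T)$ of norm at most one on a Hilbert space,*
$$\Bigl\|\{\mathbb E_T\Lambda(T)\}\{\mathbb E_Ty(T)\}-\sum_{i=1}^k\lambda_i\,\mathbb E_{T_1^i,T_2^i}\{\Lambda(T_1^i)\,y(T_2^i)\}\Bigr\|\le\varepsilon,$$
*where $T$ is a $p$-list.*

We define *local statistics* $\varphi(T)$ recursively. Constants and the $F_o$ are local, as are linear combinations of local statistics. If $\varphi_1,\varphi_2$ are local, so are the averages over a split of $T$ of
$$\varphi_1(T_1)\,\varphi_2(T_2)\qquad\text{and}\qquad\bar\Pi_{T_1}\varphi_2(T_2).$$
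Thus $\varphi(T)$ is a function of $(X_T,O)$ that can be computed from $P_T$.

**Lemma 2.** *For every program $u$, every $p'\in(r_1,1)$ and every $\varepsilon>0$, there is a local statistic $\varphi$ such that*
$$\|u_J-\mathbb E_T\,\varphi(T\setminus J)\|\le\varepsilon$$
*for all $N,P,J$, where $T$ is a $p'$-list.*

### 3.3 Removing dominant covariates

A statistic with the right expectation may still depend strongly on whether one particular covariate was recorded. Write $\Delta_j\varphi(T)=\varphi(T)-\varphi(T\setminus j)$.

**Lemma 3.** *For every local statistic $\varphi$, there are a constant $C$ and a sequence $\omega(L)\to0$ such that the following hold for all $N,P,T$.*

1. $|\varphi(T)|\le C$.
2. $\sum_j\|\Delta_j\varphi(T)\|^2\le C$.
3. *$\sum_j|\langle h,\Delta_j\varphi(T)\rangle|\le C\|h\|_\infty$ for every bounded $h$.*
4. *$L^{-1}\sum_{s=1}^L\|\varphi(T^{s-1})-\varphi(T^s)\|\le\omega(L)$ whenever $T^0\supset\dots\supset T^L$.*
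5. *If $T\subset S$ and $Q,Q'$ are laws of $(X_S,O)$, then $\int|\varphi^Q(T)-\varphi^{Q'}(T)|\,d(Q\wedge Q')\le C\,\mathrm{TV}(Q,Q')$.*

Fix $p'\in(r_1,\rho)$. Put $\Gamma(T)=\mathbb E\,\varphi(T)$, and let $\bar\Gamma(S)$ be the average of $\Gamma(S\circ(p'/\rho))$ over the thinning. Our rule is
$$
\widehat\Gamma=\frac1L\sum_{s=1}^L\ \min_{J\subset S,\,|J|\le b_s}\ \max_{J'\subset S,\,|J'|\le b_s}\bar\Gamma\bigl(S\setminus(J\cup J')\bigr). \tag{3}
$$
Either the minimizer or the maximizer can delete the dominant covariates. At most scales $b_s$, the other can then change the value very little.

**Lemma 4.** *For every local statistic and $\varepsilon>0$, there are $L$ and $b_1\le\dots\le b_L$ such that, for every $N$ and $P$, some nonrandom sets with $|J_s|\le b_s$ satisfy*
$$\mathbb E_S\Bigl|\widehat\Gamma-\frac1L\sum_{s=1}^L\mathbb E_T\,\Gamma(T\setminus J_s)\Bigr|\le\varepsilon,$$
*where $T$ is a $p'$-list.*

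## 4 Consequences for principal and empirical stratification

### 4.1 Point identification of principal effects

A *list average* at level $r$, with bound $C$ and avoiding $J$, is a function
$$v(W)=\mathbb E_T\,\xi(T\setminus J,X_{T\setminus J}),\qquad|\xi|\le C,$$
where $T$ is an $r$-list.

A sequence $f_N(W)$ is *$r$-estimable* if, for every $\varepsilon>0$, there is a $C$ with the following property. For each $m$, all large $N$ and every $|J|\le m$, some such list average satisfies $\|f_N-v\|\le\varepsilon$.

Only the bias of $\xi$ must be small. Each single list may predict $f_N$ poorly, and the analyst need not know $\xi$.

**Proposition 3.** *Let $V=\sum_{|D|\le k}p_D(X_D)$ be a vector of indices, with fixed dimension and fixed interaction order $k$. Put $\partial_BV=\sum_{D\supset B}p_D(X_D)$, and suppose*
$$\sup_N\sum_{B\subset[N]}\|\partial_BV\|^2<\infty,\qquad\max_j\sum_{B\ni j}\|\partial_BV\|^2\to0 .$$
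*Let $\psi$ be a fixed bounded measurable function that is almost surely continuous under every weak limit of $V$. Then $\psi(V)$ is $r$-estimable for every $r\in(0,1)$.*

For an additive index $V=\sum_jp_j(W_j)$, the conditions say that $\|V\|$ and $\sum_j\|p_j\|^2$ are bounded and $\max_j\|p_j\|\to0$. No further condition is placed on the dependence among covariates.

**Theorem 4 (Principal effects).** *Suppose Assumption 1 holds and $\theta(P_N)\to\theta$. Suppose each indicator $1\{M(z)=x\}$ is a function of $W$ and is $r$-estimable for some $r<\rho$. Then every point of $\mathcal I_\rho$ gives the same stratum probabilities as $\theta$. It also gives the same $\mathrm{PCE}_g$ for every stratum of positive probability.*

Each condition on the PV concerns a single treatment arm, and the outcomes need not be predictable. The region of Theorem 1 retains its coverage when these conditions fail.

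### 4.2 ETEs for the entire pool

Now let treatment depend on unrecorded covariates, and let the rule use the observational law of $(X_S,O)$. Write $s_z(W)=\mathbb E\{M(z)\mid W\}$ and $\mu_z(W)=\mathbb E\{Y(z)\mid W\}$.

**Theorem 5 (Full-pool empirical stratification).** *Suppose Assumption 1 holds, $Z\perp R\mid W$, and $\Pr(Z=z\mid W)$ is bounded away from zero uniformly in $N$ for both $z$. Suppose $s_1,s_0,\mu_1,\mu_0$ are $r$-estimable, where $r<\rho$. For every continuous $\psi$, there are rules $\widehat\Gamma_t$, depending only on $(t,\psi,\mathcal O,r,\rho)$, such that*
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E_S\bigl|\widehat\Gamma_t-\mathbb E\,\psi(s_1,s_0,\mu_1,\mu_0)\bigr|=0 .$$

Let $\tau$ be a continuous transformation of $(s_1,s_0)$. Taking $\psi$ to be $\tau$, $\tau^2$, $\mu_1-\mu_0$ and $\tau(\mu_1-\mu_0)$ recovers the linear projected ETE curve of CWZ for the entire pool, provided $\operatorname{Var}(\tau)$ stays away from zero. The propensity score is restricted only by positivity.

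## 5 Discussion

For a fixed covariate list, the usual bounds on principal effects cannot be improved without further assumptions. Random recording adds information, because overlapping sublists show how predictions would combine across lists that were never observed. Theorem 2 measures this information.

Several limitations remain. First, Assumption 1 is substantive: covariates chosen for their importance belong in $W_0$. Second, the constants from the proof involve iterated exponentials, and estimating $P_S$ may require a sample exponential in $|S|$. We give no convergence rate or practical algorithm. Third, sharpness is relative to rules that tolerate an error not shrinking with $N$. Finally, Theorem 2 gives only inner and outer sets for nondiffuse sequences and exceptional values of $\rho$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For $z\in[0,1]$, let $T_1$ be a $p$-list. Obtain $T_2$ by copying each membership indicator with probability $z$ and redrawing it otherwise. An index lies in $T_1\cup T_2$ with probability $p+(1-z)p(1-p)$. If $1-z\le p'-p$, this is at most $p'$, so the pair can be generated as a split of a $p'$-list.

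Let $\chi_B$ be the orthonormal Walsh basis for $p$-lists. For complex $z$, define $\mathsf N_z\chi_B=z^{|B|}\chi_B$, and set
$$h(z)=\mathbb E_T\{\Lambda(T)\,(\mathsf N_zy)(T)\}.$$
This is a polynomial with values in the complexified Hilbert space. Parseval's identity gives $\|h(z)\|\le1$ for $|z|\le1$. For $z\in[0,1]$, it is the mean of $\Lambda(T_1)y(T_2)$ under the coupling above. In particular, $h(0)=(\mathbb E_T\Lambda)(\mathbb E_Ty)$.

Choose distinct $z_1,\dots,z_k$ in $[1-(p'-p),\,1-(p'-p)/2]$ with $\prod_iz_i\le\varepsilon$. The Blaschke product $b(z)=\prod_i(z-z_i)/(1-z_iz)$ has modulus one on the unit circle. By the residue theorem,
$$\frac{h(0)}{b(0)}+\sum_i\frac{h(z_i)}{z_ib'(z_i)}=\frac1{2\pi \mathrm i}\oint_{|z|=1}\frac{h(z)}{z\,b(z)}\,dz .$$
The right side has norm at most one, and $|b(0)|\le\varepsilon$. Take $\lambda_i=-b(0)/\{z_ib'(z_i)\}$. ∎

### A.2 Proof of Lemma 2

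Deleting $J$ amounts to using a smaller pool, so take $J=\varnothing$. Call a program *good* if the conclusion holds for every $p'$ and $\varepsilon$. Constants and the $F_o$ are good, and so are linear combinations of good programs. Given $p'$, fix $p\in(r_1,p')$.

*Products.* Let $u_1,u_2$ be good. At level $p$, choose $\varphi_1$ with error at most $\eta$, and let $C_1\ge1$ be its uniform bound. Then choose $\varphi_2$ with error at most $\eta/C_1$. This gives
$$\|u_1u_2-(\mathbb E_T\varphi_1)(\mathbb E_T\varphi_2)\|\le\eta\|u_2\|_\infty+\eta .$$
Apply Lemma 1, after rescaling, with $y=\varphi_2$ and with $\Lambda(T)$ equal to multiplication by $\varphi_1(T)$. The resulting weighted sum is the mean of a local statistic over a $p'$-list. Hence $u_1u_2$ is good.

*Continuous functions.* Programs are uniformly bounded. By Weierstrass approximation, continuous functions of good programs are good.

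*The ensemble operator.* Let $\Lambda(T)$ be the average of $\bar\Pi_{T\circ(r_1/p)}$. It is a contraction, and its mean over $p$-lists is $K_\varnothing$. Apply Lemma 1 to this $\Lambda$ and a local approximation of $u$. Thinning $T_1^i$ produces another split, so the result is again local. ∎

### A.3 Proof of Lemma 3

The operators $\bar\Pi_T$ are self-adjoint, increase with $T$, and contract both $L^2$ and $L^\infty$. Put $D_j=\bar\Pi_T-\bar\Pi_{T\setminus j}$, so that $0\preceq D_j\preceq I$.

Let $\Psi_T(v)$ be the mean of $\Pi_{T\circ v}$ at fixed $v$. Differentiating the product measure, as in the Margulis–Russo formula, gives
$$\sum_j\{\Psi_T(v)-\Psi_{T\setminus j}(v)\}=v\Psi_T'(v)\preceq\Psi_T'(v).$$
Averaging over $v\in[r/r_1,1]$ yields
$$\sum_jD_j\preceq\kappa I,\qquad\kappa=\frac{r_1}{r_1-r}. \tag{4}$$
Consequently,
$$\sum_j\|D_jh\|^2\le\kappa\|h\|^2,\qquad\sum_j|\langle h,D_jy\rangle|\le\kappa\|h\|\|y\|. \tag{5}$$

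We argue by induction on the construction of $\varphi$. Property 1, the base cases and linear combinations are immediate. All five properties survive averaging, and the splits of subsets of a set can be generated by restricting one split of that set. We may therefore fix the split. Write $x=\varphi_1(T_1)$, $y=\varphi_2(T_2)$ and $\bar\Pi=\bar\Pi_{T_1}$, and take $D_j$ at $T_1$.

*Properties 2 and 3.* We have
$$\Delta_j(xy)=x\Delta_jy+y\Delta_jx-\Delta_jx\,\Delta_jy,$$
$$\Delta_j(\bar\Pi y)=D_jy+\bar\Pi\Delta_jy-D_j\Delta_jy .$$
Property 2 follows from induction and (5). For property 3, apply induction with the bounded test functions $hx$, $hy$ and $\bar\Pi h$, which do not depend on $j$. The term $D_jy$ is covered by (5). The last term in each identity is covered by Cauchy–Schwarz, property 2 and (5).

*Property 4.* For products, use boundedness. For the operator step, let $y_s,\bar\Pi_s$ be the values along the chain, and put $E_s=\bar\Pi_{s-1}-\bar\Pi_s$. Then $E_s\succeq0$ and $\sum_sE_s\preceq I$. The $s$th increment equals
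$$E_sy_{s-1}+\bar\Pi_s(y_{s-1}-y_s).$$
Cut the chain into blocks of at most $b$ steps. Within a block, $y_{s-1}$ differs from the initial value $y$ by at most the block's total variation. Also, $\sum_s\|E_sy\|\le\sqrt b\,\|y\|$ over the block. If $\omega$ is the sequence for $\varphi_2$, the average increment is therefore at most
$$C\sqrt b\,\lceil L/b\rceil/L+(b+1)\,\omega(L).$$
Let $L\to\infty$ and then $b\to\infty$.

*Property 5.* For products, again use boundedness. For one conditional expectation $\Pi$, let $g$ be the sign of $\Pi^Qy^Q-\Pi^{Q'}y^{Q'}$, using bounded versions. Then $\int g\,\Pi^Qy^Q\,dQ=\int g\,y^Q\,dQ$, and likewise for $Q'$. Replace both measures by $\nu=Q\wedge Q'$ to get
$$\int|\Pi^Qy^Q-\Pi^{Q'}y^{Q'}|\,d\nu\le\int|y^Q-y^{Q'}|\,d\nu+4C\,\mathrm{TV}(Q,Q').$$
Averaging gives the same bound for $\bar\Pi$. ∎

### A.4 Proofs of Lemma 4 and Theorem 3

In Steps 1–3, expectations are over lists, and $T=S\circ(p'/\rho)$ is a $p'$-list. By Lemma 3, each function $f(T)=\Gamma(T\setminus J)$ satisfies
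$$|f|\le C,\qquad\sum_j|f(T)-f(T\setminus j)|\le C. \tag{6}$$
Both $\Gamma$ and $\bar\Gamma$ inherit the chain bound in property 4.

*Step 1: approximation by a function of few indices.* We claim that for each $\eta>0$ there is an integer $a(\eta)$ with the following property. Every $f$ satisfying (6) is within $\eta$, in $L^1$, of a function of at most $a(\eta)$ membership indicators. We follow Friedgut (1998).

Let $f_j=\sum_{B\ni j}\hat f(B)\chi_B$ and $I_j=\mathbb E|f_j|$. Then $|f_j(T)|\le|f(T\cup j)-f(T\setminus j)|\le2C$, so (6) gives $\sum_jI_j\le C/p'$. Hypercontractivity gives a $z\in(0,1)$, depending only on $p'$, such that $\|\mathsf N_zg\|_2\le\|g\|_{4/3}$ for all $g$ (O'Donnell, 2014, Chapter 10).

The set $D=\{j:I_j>\zeta\}$ has size at most $C/(p'\zeta)$. Separating the sets $B$ according to whether $|B|>k$ gives
$$
\sum_{B\not\subset D}\hat f(B)^2\le\frac1k\sum_j\|f_j\|_2^2+z^{-2k}\sum_{j\notin D}\|f_j\|_{4/3}^2
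\le\frac C{p'}\Bigl(\frac{2C}k+z^{-2k}\sqrt{2C\zeta}\Bigr).
$$
Choose $k$ large and then $\zeta$ small. This proves the claim.

Start with $J_1=\varnothing$ and $b_1=0$. Recursively put
$$\eta_s=\eta(1-p'/\rho)^{b_s},\qquad b_{s+1}=b_s+a(\eta_s).$$
The claim gives a set $J_{s+1}\supset J_s$ of size at most $b_{s+1}$ and a function $H_s$ such that
$$\mathbb E|\Gamma(T\setminus J_s)-H_s(T\cap J_{s+1})|\le\eta_s. \tag{7}$$

*Step 2: the min–max is close to $\bar\Gamma(S\setminus J_s)$.* Define
$$e_s=(1-p'/\rho)^{-b_s}\,\mathbb E\bigl[\,|\Gamma(T\setminus J_s)-H_s(T\cap J_{s+1})|\ \big|\ S\bigr],$$
$$o_s=\max_{J_s\subset B\subset J_{s+1}}|\bar\Gamma(S\setminus B)-\bar\Gamma(S\setminus J_s)|.$$
By (7), $\mathbb Ee_s\le\eta$. Inserting the maximizing sets between consecutive $J_s$ gives a chain of $2L$ steps. Hence $L^{-1}\sum_so_s\le2\omega(2L)$.

Let $|J|\le b_s$. Given $S$, the event $T\cap J=\varnothing$ has probability at least $(1-p'/\rho)^{b_s}$. Conditioning on it turns the law of $T$ into that of $T\setminus J$. Thus
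$$\bigl|\bar\Gamma(S\setminus(J_s\cup J))-\mathbb E\{H_s((T\setminus J)\cap J_{s+1})\mid S\}\bigr|\le e_s.$$
The second term is unchanged when $J$ is replaced by $J\cap J_{s+1}$. Therefore, simultaneously for all $|J|\le b_s$,
$$|\bar\Gamma(S\setminus(J_s\cup J))-\bar\Gamma(S\setminus J_s)|\le2e_s+o_s.$$
In (3), take $J=J_s\cap S$ for an upper bound and $J'=J_s\cap S$ for a lower bound. The $s$th term is then within $2e_s+o_s$ of $\bar\Gamma(S\setminus J_s)$.

*Step 3: concentration.* Put $U_s=\Gamma(T\setminus J_s)$ and $d_s=\mathbb E|U_s-U_{s+1}|$. Then $L^{-1}\sum_sd_s\le\omega(L)$.

The variables $U_{s+1}$ and $H_s=H_s(T\cap J_{s+1})$ depend on disjoint indices, so they are independent. Jensen's inequality and (7) give
$$\mathbb E|H_s-\mathbb EU_{s+1}|\le\mathbb E|H_s-U_{s+1}|\le\eta+d_s.$$
It follows that $\mathbb E|U_s-\mathbb EU_s|\le2\eta+2d_s$. The same bound holds for $\bar\Gamma(S\setminus J_s)=\mathbb E(U_s\mid S)$.

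The total error is at most $4\eta+2\omega(L)+2\omega(2L)$. Choosing $L$ large and $\eta$ small proves Lemma 4.

Theorem 3 follows from Lemmas 2 and 4, each with accuracy $\varepsilon/2$. Properties 1 and 5 make $\Gamma(T)$ Lipschitz in the input law. Averages, minima and maxima preserve this. ∎

### A.5 Proof of Theorem 1

Let $A$ be the matrix taking a law of $R$ to the law of $O$ under fair assignment. Its columns are probability vectors, so $\|A\|_{\mathrm{op}}^2\le|\mathcal R|$.

A measurable map $q(W)$ into the simplex on $\mathcal R$ defines a population $P^q$ with the same covariate law, and $\theta(P^q)=\mathbb Eq$. Put $h_q=Aq-F$. Its entries lie in $[-1,1]$, and
$$
\tfrac12\|\Pi_Th_q\|^2\le\mathrm{TV}(P_T,P^q_T)=\tfrac12\mathbb E|\Pi_Th_q|_1\le\tfrac12\sqrt{|\mathcal O|}\,\|\Pi_Th_q\|. \tag{8}
$$

Set $\varepsilon=\delta/8$ and $\lambda=|\mathcal O|/\delta^2$. For $c\in[-1,1]^{\mathcal R}$, consider the convex function
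$$\Phi_J(q)=c^\top\mathbb Eq+\lambda\langle h_q,K_Jh_q\rangle .$$
The true conditional law $q^*$ of $R$ has $K_Jh_{q^*}=0$, so $\Phi_J(q^*)=c^\top\theta(P)$. The gradient of $\Phi_J$ is Lipschitz with constant $\beta=2\lambda|\mathcal R|$.

Starting from the uniform vector, iterate
$$q_{i+1}=\operatorname{Proj}\bigl\{q_i-\beta^{-1}(c+2\lambda A^\top K_Jh_{q_i})\bigr\},$$
where Proj is pointwise Euclidean projection onto the simplex. For every feasible $q$, the projected gradient inequality states that
$$\Phi_J(q_{i+1})-\Phi_J(q)\le\tfrac\beta2\bigl(\|q_i-q\|^2-\|q_{i+1}-q\|^2\bigr).$$
See Beck and Teboulle (2009, Lemma 2.3), whose proof applies in any Hilbert space. Taking $q=q_i$ shows that the values decrease. Summing with $q=q^*$ then gives
$$\Phi_J(q_t)\le c^\top\theta(P)+\varepsilon,\qquad t=\lceil\beta/\varepsilon\rceil.$$

In particular, $\langle h_{q_t},K_Jh_{q_t}\rangle\le3/\lambda$. By (2) and (8), the population $P^{q_t}$ satisfies the inequality in (1) with this $J$. Since the penalty is nonnegative,
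$$\inf_{\vartheta\in\Theta_r(\delta,|J|;P)}c^\top\vartheta\ \le\ \Phi_J(q_t)\ \le\ c^\top\theta(P)+\varepsilon. \tag{9}$$
Proj is continuous, so $\Phi_J(q_t)=\mathbb Eu_J$ for a program $u$ that does not depend on $N$, $P$ or $J$.

Let $\mathcal N$ be a finite $\varepsilon$-net of $[-1,1]^{\mathcal R}$ in the maximum norm. For each $c\in\mathcal N$, apply Theorem 3 with accuracy $\alpha\varepsilon/|\mathcal N|$ to obtain a rule $\widehat\Gamma_c$. Let $m_0$ and $C\ge1$ bound the constants of all these rules. Put $\gamma=\varepsilon/C$ and $\Theta=\Theta_r(\delta,m_0;P)$.

By (9) and Markov's inequality, with probability at least $1-\alpha$,
$$\inf_{\vartheta\in\Theta}c^\top\vartheta-2\varepsilon\le\widehat\Gamma_c(Q)\le c^\top\theta(P)+3\varepsilon$$
for all $c\in\mathcal N$ and all $Q$ within $\gamma$ of $P_S$. Define $\mathcal C(Q)$ as the set of probability vectors $\vartheta$ satisfying
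$$c^\top\vartheta\ge\widehat\Gamma_c(Q)-3\varepsilon\quad\text{for all }c\in\mathcal N.$$

On this event, $\theta(P)\in\mathcal C(Q)$. Every $\vartheta\in\mathcal C(Q)$ also satisfies $c^\top\vartheta\ge\inf_{\vartheta'\in\Theta}c^\top\vartheta'-7\varepsilon$ for all $c\in[-1,1]^{\mathcal R}$. By convex separation, $\vartheta$ is within $7\varepsilon<\delta$ of the convex hull of $\Theta$.

By Carathéodory's theorem, each point of that hull is a mixture of at most $|\mathcal R|$ points of $\Theta$. Mix the corresponding populations and take the union of their sets $J$. TV is convex and decreases under marginalization, so the hull lies in $\Theta_r(\delta,|\mathcal R|m_0;P)$. Take $m=|\mathcal R|m_0$. ∎

### A.6 Proofs of Proposition 1 and Theorem 2

Let $P'$ and $J$ witness $\vartheta\in\Theta_\rho(\delta,m;P)$. The event $S\cap J=\varnothing$ has probability at least $(1-\rho)^m$. Given this event, Markov's inequality shows that $\mathrm{TV}(P_S,P'_S)\le\gamma$ with probability at least $1-\delta/\gamma$. Honesty for $P'$, with input $Q=P_S$, proves Proposition 1.

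Let $\vartheta\in\Theta^0_\rho$, and consider any $(1/4,\gamma)$-honest rule. Apply Proposition 1 with $m=0$ and $\delta=\gamma/4$. For infinitely many $N$, the region comes within $\gamma$ of $\vartheta$ with probability at least $1/2$. Hence $\vartheta$ is not refutable.

Now let $\vartheta\notin\Theta_r^*$ for some $r<\rho$. There is a $\delta\in(0,1)$ such that, for every $m$, the distance from $\vartheta$ to $\Theta_r(\delta,m;P_N)$ eventually exceeds $\delta$. Apply Theorem 1 with $\delta/2$, and decrease $\gamma$ so that $\gamma\le\delta/2$. This refutes $\vartheta$ at every level $\alpha$.

For a diffuse sequence, the outer set is contained in $\bigcap_{r<\rho}\Theta_r^0$. The sets $\Theta_r^0$ are nonempty, compact and decreasing in $r$. For each point of a countable dense subset of the simplex, its distance to $\Theta_r^0$ is monotone in $r$. Outside a countable set of values of $\rho$, all these functions are continuous at $\rho$. At any such value, $\bigcap_{r<\rho}\Theta_r^0=\Theta_\rho^0$. ∎

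### A.7 Proof of Proposition 2

Fix $m$, and let $P^q$ satisfy (1) at level $r$ with the set $J$. In each case we construct a population with the same $\theta$ whose discrepancy is small without any deletion.

(a) Put $q'=\Pi_{[N]\setminus J}q$. Then $\mathbb Eq'=\mathbb Eq$, and conditional independence gives
$$\Pi_Th_{q'}=\Pi_{T\setminus J}h_q-(\Pi_TF-\Pi_{T\setminus J}F).$$
Delete the elements of $J$ one at a time, noting that deletion is equivalent to conditioning on their absence. This gives
$$\mathbb E_T\|\Pi_TF-\Pi_{T\setminus J}F\|\le m(1-r)^{-m}\max_j\mathbb E_T\|\Pi_TF-\Pi_{T\setminus j}F\|\to0.$$
Thus $P^{q'}$ has discrepancy at most $\delta+o(1)$, and $\Theta_r^*=\Theta_r^0$.

For any $q$, the Hoeffding decomposition given $W_0$ yields $\mathbb E_T\|\Pi_Th_q\|^2=\sum_kr^kw_k$, where $w_k\ge0$ and $\sum_kw_k\le2$. For $r<\rho<1$ and any $k_0$,
$$\sum_k\rho^kw_k\le(\rho/r)^{k_0}\sum_kr^kw_k+2\rho^{k_0}.$$
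With (8), this shows that $\Theta_r^0$ does not depend on $r$. Theorem 2 completes the proof.

(b) Fix $r'<r$, and define $K_J$ with $(r',r)$ in place of $(r,r_1)$. Write $K=K_\varnothing$. The same one-at-a-time deletion gives
$$K-K_J\preceq(1-r)^{-m}\sum_{j\in J}(K-K_{\{j\}}).$$
By (4) and the orbit condition, the group average of $K-K_{\sigma J}$ has operator norm $o(1)$.

Let $q_\sigma$ be the permuted copy of $q$ that satisfies (1) with the set $\sigma J$. Let $\bar q$ be its group average, so that $\mathbb E\bar q=\mathbb Eq$. Then
$$\langle h_{\bar q},Kh_{\bar q}\rangle=\operatorname*{avg}_\sigma\langle h_{\bar q},K_{\sigma J}h_{q_\sigma}\rangle+\operatorname*{avg}_\sigma\langle h_{\bar q},(K-K_{\sigma J})h_{q_\sigma}\rangle .$$
The first term is at most $2\delta$, because $K_{\sigma J}$ averages over lists of density at most $r$. The second is $o(1)$ by Cauchy–Schwarz for nonnegative forms.

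By (2) and (8), $P^{\bar q}$ has discrepancy at most $\sqrt{|\mathcal O|\delta/2}+o(1)$ at level $r'$. Letting $\delta\to0$ gives $\Theta_r^*\subset\Theta_{r'}^0$. ∎

### A.8 Proofs for Section 4

*A closure property.* Let $v_1,\dots,v_d$ be list averages at level $r$, with bound $C$ and avoiding $J$. Let $\psi$ be continuous, $r<r'<1$ and $\varepsilon>0$. Then $\psi(v_1,\dots,v_d)$ is uniformly within $\varepsilon$ of a list average at level $r'$ that avoids $J$. Its bound depends only on $(\psi,C,r,r',\varepsilon)$.

To see this, first note that thinning makes a list average into one at any higher level. For a product of two, apply Lemma 1 to scalars at each fixed value of $W$. Repeat through intermediate levels to obtain polynomials, and finish by Weierstrass approximation.

*Proof of Proposition 3.* Use the Horvitz–Thompson estimate $\xi(T)=\sum_{D\subset T}r^{-|D|}p_D$. Put $\zeta_j=1\{j\in T\setminus J\}/r-1$. Then
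$$\xi(T\setminus J)=\sum_B\partial_BV\prod_{j\in B}\zeta_j.$$
For $j\in J$ we have $\zeta_j=-1$. The other $\zeta_j$ are independent and centered, with variance at most $1/r$.

Fix $m$. The terms with $B\cap J\ne\varnothing$ together have mean square at most
$$2^mr^{-k}\sum_{j\in J}\sum_{B\ni j}\|\partial_BV\|^2=o(1),$$
uniformly over $|J|\le m$. The remaining terms have list mean $V$ and mean square at most $r^{-k}\sum_B\|\partial_BV\|^2$.

Truncating $\xi$ at $C$ therefore gives list averages $v$ with $\mathbb E|V-v|_1\le C_0/C+o(1)$, where $C_0$ does not depend on $m$. For bounded Lipschitz $\psi$, the closure property now gives $r'$-estimability for every $r'>r$. Since $r$ was arbitrary, this covers every level.

For general $\psi$, take its upper and lower Lipschitz envelopes. As the Lipschitz constant grows, their gap decreases to zero at each continuity point. The weak limit laws of $V$ form a compact set. Dini's theorem therefore makes the expected gap uniformly small over these laws, which reduces the claim to the Lipschitz case. ∎

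*Proof of Theorem 4.* Fix $r'\in(r,\rho)$ and $\varepsilon>0$. Let $P'$ satisfy (1) at level $r'$ with the set $J$, and write $\mathbb E'$ for its expectation.

Put $b=1\{M(0)=x\}$. For large $N$, clipping an approximating list average gives $v(W)\in[0,1]$ with $\mathbb E|b-v|\le\varepsilon$. By the closure property, $v$ is uniformly within $\varepsilon$ of a list average at level $r'$ that avoids $J$. Its bound $C'\ge1$ depends on neither $m$ nor $\delta$.

Let $a$ be a function of $\{M(z),Y(z)\}$ for a single $z$, with $|a|\le1$. For each $T$, the mean of $a\,\xi(T\setminus J,X_{T\setminus J})$ is the $P_{T\setminus J}$-mean of a function bounded by $2C'$. Thus
$$|\mathbb E'(av)-\mathbb E(av)|\le e,\qquad|\mathbb E'a-\mathbb Ea|\le e,\qquad e=4C'\delta+2\varepsilon .$$
Since $|b-v|=b+(1-2b)v$, it follows that $\mathbb E'|b-v|\le\varepsilon+2e$. Taking $a$ from the treated arm now gives
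$$|\mathbb E'(ab)-\mathbb E(ab)|\le2\varepsilon+3e.$$

The same argument applies with the arms exchanged. After rescaling $Y$, each of $\Pr(G=g)$ and $\mathbb E[Y(z)1\{G=g\}]$ has one of these two forms. Let $N\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. These quantities agree with those of $\theta$ throughout $\Theta_{r'}^*$, which contains $\mathcal I_\rho$ by Theorem 2. ∎

*Proof of Theorem 5.* Fix $z$, and put $\pi=\Pr(Z=z\mid W)$. Define programs by
$$v_0=0,\qquad v_{t+1}=v_t+K_J[1\{Z=z\}(Y-v_t)].$$
Ignorability gives $\mu_z-v_t=(I-\mathsf B)^t\mu_z$, where $\mathsf Bh=K_J(\pi h)$. Under the inner product $\langle g,h\rangle_\pi=\mathbb E(\pi gh)$ on functions of $W$, the operator $\mathsf B$ is self-adjoint and $0\preceq\mathsf B\preceq I$.

Let $v$ be a list average at level $r$ with bound $C$, avoiding $J$, such that $\|\mu_z-v\|\le\varepsilon$. By (2), for every $h$,
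$$|\langle v,h\rangle_\pi|=|\mathbb E_T\langle\xi,\Pi_{T\setminus J}(\pi h)\rangle|\le C\langle h,\mathsf Bh\rangle_\pi^{1/2}.$$
Take $g=(I-\mathsf B)^tv$ and $h=(I-\mathsf B)^tg$. Since $x(1-x)^{2t}\le1/(2t)$ on $[0,1]$, we obtain $\|g\|_\pi^2\le C\|g\|_\pi/\sqrt{2t}$. Hence
$$\|\mu_z-v_t\|_\pi\le\varepsilon+C/\sqrt{2t}.$$
For each fixed $m$, this holds for all large $N$, uniformly over $|J|\le m$. Positivity converts it to an $L^2$ bound. Replacing $Y$ by $M$ handles $s_z$.

Clip the four programs to the ranges of $M$ and $Y$, and apply $\psi$. Let $\widehat\Gamma_t$ be the rule of Theorem 3 for this program, with accuracy $1/t$. Because $\psi$ is uniformly continuous on these ranges, letting $N\to\infty$, then $t\to\infty$, and then $\varepsilon\to0$ completes the proof. ∎
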